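\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amssymb,natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Grubbs--Weaver Method with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grubbs--Weaver method estimates a standard deviation by a weighted sum of ranges of disjoint groups of observations. For an exponential population, Sills and Champ proved that groups of four are best. We ask what happens when each observation may belong to $r$ groups. With positive weights, the best designs put each observation in two groups of four when $r=2$, in two groups of three and one of four when $r=3$, and only in groups of three when $r\geq4$. The efficiency tends to $3/4$. Negative weights raise the limit to $\pi/4$. If no two groups share more than one observation, this limit is approached at the rate $r^{-\alpha+o(1)}$, where $\alpha=0.8245\ldots$ is an explicit harmonic measure. For a normal population, positive weights suffice for full efficiency in the limit, and the loss has exact order $1/r$.
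\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a continuous distribution $F$ of known shape and unknown standard deviation $\sigma<\infty$. For $B\subseteq\{1,\dots,n\}$ with $|B|=k\geq2$, write
\[ R_B=\max_{i\in B}X_i-\min_{i\in B}X_i,\qquad
d_k=\frac{\E R_B}{\sigma},\qquad v_k=\frac{\Var R_B}{\sigma^2}. \]
Every statistic of the form
\begin{equation}\label{T}
T=\sum_B a_BR_B,\qquad\text{where}\quad \sum_B a_Bd_{|B|}=1,
\end{equation}
is unbiased for $\sigma$. We call $T$ a \emph{range estimator}, and the sets $B$ with $a_B\neq0$ its \emph{groups}.

\citet{GW} sought the best range estimator with disjoint groups. For a normal population their computations led to groups of eight, which have an asymptotic efficiency of about $75$ percent. \citet{SC} solved the problem for an exponential population. There the best size is four, and the efficiency is $121/196$.

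Nothing in~\eqref{T} requires the groups to be disjoint, and two familiar estimators use overlapping ones. The mean moving range puts each observation in at most two pairs \citep{Hoel}, and Gini's mean difference uses all pairs. \citet{Karl} compares their variances exactly for an arbitrary population. Order statistics from overlapping samples were studied by \citet{DR}.

The closest general theory is that of incomplete $U$-statistics; see \citet{Blom}, \citet{BK}, \citet{Lee} and \citet{KZ}. It shows the merit of balanced designs whose groups meet in at most one point, and we borrow that idea. In that theory, however, the kernel is given, so all groups have one prescribed size. The Grubbs--Weaver problem is to choose the sizes and their weights.

We therefore ask: which range estimator is best if each observation may be used $r$ times? To our knowledge this has been considered only for $r=1$. For positive weights, we reduce the question, for any population, to a problem about the groups through a single observation. We solve that problem for every $r$ in the exponential case. We then examine negative weights and the normal case.

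\section{Precise Statement of the Problem and the Results}

A range estimator is \emph{positive} if all $a_B\geq0$, and \emph{simple} if any two of its groups share at most one index. Its \emph{depth} is the largest number of groups containing one index. Its precision per observation is
\[ e(T)=\frac{\sigma^2}{n\Var T}. \]
Taking suprema over all sample sizes, define
\begin{align*}
e_r&=\sup\{e(T): T\text{ is positive, of depth at most }r\},\\
e_r^\pm&=\sup\{e(T): T\text{ is simple, of depth at most }r\}.
\end{align*}
The first definition allows arbitrary intersections, and the second allows arbitrary signs.

For an exponential population the sample mean has variance $\sigma^2/n$, so $e(T)$ is the efficiency of $T$. In this case
\begin{equation}\label{dv}
d_k=\sum_{j=1}^{k-1}\frac1j,\qquad v_k=\sum_{j=1}^{k-1}\frac1{j^2}.
\end{equation}
Our main theorem follows. Its first row is due to \citet{SC}.

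\begin{theorem}[From Fours to Threes]\label{main}
For an exponential population, $e_r$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & $e_r$ & sizes & $a_B$ for $|B|=3$ & $a_B$ for $|B|=4$\\
\hline
$1$ & $121/196$ & $(4)$ & -- & $24/(11n)$\\
$2$ & $847/1262$ & $(4,4)$ & -- & $12/(11n)$\\
$3$ & $2595/3748$ & $(3,3,4)$ & $332/(519n)$ & $408/(519n)$\\
$\geq4$ & $3r/(4r+1)$ & $(3,\dots,3)$ & $2/(rn)$ & --\\
\hline
\end{tabular}
\end{center}
A positive estimator of depth at most $r$ attains $e_r$ if and only if it is simple, every index lies in exactly $r$ groups of the listed sizes, and the weights are those listed.
\end{theorem}

\begin{remark}
Such estimators exist. Arrange the observations in a $4\times4$ square, a $3\times3\times4$ box, or a $3\times\dots\times3$ cube, and take as groups all lines parallel to the axes. For general $n$, filling as many disjoint boxes as possible gives $e(T)=e_r-O(1/n)$ for each fixed $r$.
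\end{remark}

\begin{example}
Smaller designs can also attain the bound. For $n=10$ and $r=2$, an optimal estimator is
\[ \frac6{55}\left(R_{\{1,2,3,4\}}+R_{\{1,5,6,7\}}+R_{\{2,5,8,9\}}
+R_{\{3,6,8,10\}}+R_{\{4,7,9,10\}}\right). \]
Its efficiency is $0.671$. The best partition, $(5,5)$, has efficiency $0.610$. The mean moving range also has depth two, but its asymptotic efficiency is only $0.6$.
\end{example}

The next result is elementary, and shows what is possible when the depth is unrestricted.

\begin{theorem}[Unlimited Overlap]\label{unlimited}
Let the population be exponential and fix $n\geq2$. Gini's mean difference has the least variance among positive range estimators, and its efficiency is $3(n-1)/(4n-2)$. Among all range estimators,
\[ \max e(T)=\frac12\sum_{i=1}^{n-1}\frac{n}{i^2+(n-i)^2}, \]
which tends to $\pi/4$ as $n\to\infty$.
\end{theorem}

By Theorem~\ref{main}, positive estimators come within $O(1/r)$ of their limit $3/4$. Simple estimators with signed weights approach the larger limit $\pi/4$, but more slowly.

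\begin{theorem}[Signed Weights]\label{signed}
For an exponential population, as $r\to\infty$,
\[ e_r^\pm=\frac\pi4-r^{-\alpha+o(1)},\qquad
\alpha=\frac4\pi\arctan\left((2+\sqrt3)^{3/2}\right)-1=0.8245\ldots. \]
\end{theorem}

For a normal population the Cram\'er--Rao bound is $\sigma^2/(2n)$, so full efficiency corresponds to $e(T)=2$. Here negative weights are not needed.

\begin{theorem}[The Normal Case]\label{normal}
For a normal population there are constants $c,C>0$ such that
\[ 2-\frac Cr\leq e_r\leq 2-\frac cr\qquad\text{for all }r\geq1. \]
For each fixed $K$, the supremum of $e(T)$ over positive estimators of any depth whose groups have size at most $K$ is less than $2$.
\end{theorem}

Thus the optimal group size settles at three for the exponential, whereas for the normal no bounded collection of sizes remains optimal as $r$ grows. In all proofs we take $\sigma=1$.

\section{Proof of Theorem~\ref{main}}

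We first replace the search over designs by a quadratic program in $r$ weights and $r$ sizes. We then estimate its coefficients and solve it.

\subsection{Reformulation as a quadratic program}

In this subsection $F$ is any continuous distribution with variance $1$. Let $\gamma_{kl}(j)=\Cov(R_A,R_B)$, where $|A|=k$, $|B|=l$ and $|A\cap B|=j$. For $k=l$, the weak form of the following inequality is a case of a theorem of \citet{Hoef} on symmetric kernels. For $k\neq l$ we use the particular form of the range.

\begin{lemma}\label{convex}
If $2\leq j\leq\min(k,l)$, then $\gamma_{kl}(j)>j\gamma_{kl}(1)$.
\end{lemma}

\begin{proof}
Let $I_A(x)$ indicate that the observations in $A$ all lie on the same side of $x$. Since $R_A=\int(1-I_A(x))\,dx$,
\[ \gamma_{kl}(j)=\iint\Cov\big(I_A(x),I_B(y)\big)\,dx\,dy. \]
Let $x<y$, and put $s=F(x)$ and $t=F(y)$. If $s=0$ or $t=1$, the integrand vanishes. Otherwise, the four choices of sides give
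\begin{multline}\label{four}
\E I_A(x)I_B(y)=s^kt^{l-j}+(1-s)^{k-j}(1-t)^l\\
+(1-s)^{k-j}(t-s)^jt^{l-j}+s^k(1-t)^l\,\mathbf 1_{\{j=0\}}.
\end{multline}
As a function of $j$, each term has the form $c\rho^j$ with $c,\rho\geq0$ and $0^0=1$. Each is therefore convex, and the first is strictly convex. The product $\E I_A(x)\E I_B(y)$ does not depend on $j$, and the case $x>y$ is symmetric. Hence $\gamma_{kl}$ is strictly convex. Since $\gamma_{kl}(0)=0$, the lemma follows.
\end{proof}

Write $\|\cdot\|$ for the norm of $L^2(F)$, and define
\[ \psi_k(x)=\frac k{d_k}\Big(\E\big(R_{\{1,\dots,k\}}\mid X_1=x\big)-d_k\Big). \]
This function has mean zero. Increasing $X_1$ lengthens the range when $X_1$ is the maximum and shortens it when $X_1$ is the minimum, so
\begin{equation}\label{deriv}
\psi_k'(x)=\frac k{d_k}\left(u^{k-1}-(1-u)^{k-1}\right),\qquad u=F(x).
\end{equation}
Put
\[ G_{kl}=\E\psi_k(X_1)\psi_l(X_1)=\frac{kl\,\gamma_{kl}(1)}{d_kd_l},\qquad
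b_k=\frac{kv_k}{d_k^2}-G_{kk}. \]
Lemma~\ref{convex} with $j=k=l$ shows that $b_k>0$. For a list of sizes $\kappa=(k_1,\dots,k_r)$, each at least $2$, the form
\[ Q_\kappa(\xi)=\Big\|\sum_{i=1}^r\xi_i\psi_{k_i}\Big\|^2+\sum_{i=1}^rb_{k_i}\xi_i^2 \]
is therefore positive definite. Consider the program
\begin{equation}
\text{minimize } Q_\kappa(\xi)\text{ over $\kappa$ and $\xi$, subject to }
\xi_i\geq0,\quad\sum_{i=1}^r\xi_i=1. \tag{QP}
\end{equation}
Let $V(\kappa)$ be the minimum for fixed $\kappa$, and let $V_r=\inf_\kappa V(\kappa)$.

Given $T$ of depth at most $r$, let $\kappa^{(i)}$ list the sizes of the groups containing $i$. Let $\xi^{(i)}$ list the corresponding numbers $\xi_B=a_Bd_{|B|}/|B|$. If there are fewer than $r$ such groups, pad the lists with arbitrary sizes and zero weights.

\begin{proposition}\label{local}
We have $e_r=1/V_r$, where $1/0=\infty$. A positive estimator of depth at most $r$ attains $e_r$ if and only if it is simple and $(\kappa^{(i)},n\xi^{(i)})$ solves \textup{(QP)} for every $i$. Moreover,
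\begin{equation}\label{dual}
e_r=\sup_{\kappa,\ \xi\geq0}\Big(2\sum_i\xi_i-Q_\kappa(\xi)\Big),\qquad
e_r^\pm=\sup_{\kappa,\ \xi\in\mathbb R^r}\Big(2\sum_i\xi_i-Q_\kappa(\xi)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $T$ be positive. A group $B$ of size $k$ contributes
\[ a_B^2v_k=k\xi_B^2(G_{kk}+b_k) \]
to $\Var T$. By Lemma~\ref{convex}, an ordered pair of distinct groups $A,B$ of sizes $k,l$ contributes at least $|A\cap B|\,\xi_A\xi_BG_{kl}$, with equality exactly when $|A\cap B|\leq1$.

Let $t_i$ be the sum of the entries of $\xi^{(i)}$. Unbiasedness says that $\sum_it_i=1$. Hence
\begin{equation}\label{chain}
\Var T\geq\sum_{i=1}^nQ_{\kappa^{(i)}}(\xi^{(i)})\geq V_r\sum_{i=1}^nt_i^2\geq\frac{V_r}n.
\end{equation}
Equality holds throughout exactly under the stated conditions.

Conversely, take any feasible $(\kappa,\xi)$ and arrange $n=k_1\cdots k_r$ observations in a $k_1\times\dots\times k_r$ box. Give each line parallel to the $i$th axis the weight $k_i\xi_i/(nd_{k_i})$. This estimator is simple and unbiased, and its variance is $Q_\kappa(\xi)/n$. Thus $e_r=1/V_r$.

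For simple estimators, the first inequality in~\eqref{chain} is an equality whatever the signs of the weights. The same argument therefore identifies $1/e_r^\pm$ with the infimum in (QP) without the constraints $\xi_i\geq0$. Finally, \eqref{dual} follows by rescaling $\xi$, since $\max_t(2t-t^2Q)=1/Q$.
\end{proof}

\subsection{The key lemma}

Now let $F(x)=1-e^{-x}$ for $x\geq0$. Define the following functions of $u$:
\[ w=u(1-u),\qquad p_j=u^j+(1-u)^j,\qquad w_k=1-p_k,\qquad g_k=\frac{w_k}{(1-u)d_k}. \]
Since $d_k=\int w_k(F(x))\,dx$, we have $\int_0^1g_k\,du=1$.

\begin{lemma}\label{key}
For an exponential population and all $k,l\geq2$,
\[ \textup{(a)}\ \ G_{kl}=\int_0^1g_kg_l\,du,\qquad
\textup{(b)}\ \ G_{k+1,l}\geq G_{kl},\qquad
\textup{(c)}\ \ b_k>\frac16. \]
\end{lemma}

\begin{proof}
(a) This is an instance of the hazard rate isometry of \citet{EJ}, which we verify directly. Let $\psi$ have mean zero and a bounded continuous derivative, and put
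\[ t(x)=e^x\int_x^\infty\psi'(y)e^{-y}\,dy. \]
Then $(\psi+t)'=t$ and $\psi(0)+t(0)=\E\psi(X_1)=0$. The derivative of $e^{-x}(\psi+t)^2$ is $e^{-x}(t^2-\psi^2)$, and integrating over $(0,\infty)$ gives $\|\psi\|=\|t\|$. By~\eqref{deriv}, the linear map $\psi\mapsto t$ sends $\psi_k$ to $g_k\circ F$. Polarization gives (a).

(b) Let $q_k=w_k/(wd_k)$, so that $g_k=uq_k$. As $q_k$ is symmetric about $1/2$,
\[ \int_{1/2}^1q_k\,du=1,\qquad G_{kl}=\int_{1/2}^1q_kq_lp_2\,du. \]
From $w_{k+1}-w_k=wp_{k-1}$ we get $d_kq_k=p_0+\dots+p_{k-2}$. On $[1/2,1)$, each $p_j$ is nondecreasing, and so is
\[ \frac{p_{j+1}}{p_j}=\frac12+\Big(u-\frac12\Big)\frac{u^j-(1-u)^j}{u^j+(1-u)^j}. \]
It follows that $p_{k-1}/(p_0+\dots+p_{k-2})$, and hence $q_{k+1}/q_k$, is nondecreasing there. Thus $q_{k+1}-q_k$ has integral zero on $[1/2,1]$ and changes sign at most once, from negative to positive. Its integral against the nondecreasing function $q_lp_2$ is therefore nonnegative.

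(c) We have
\begin{gather*}
g_2=g_3=2u,\qquad g_4=\tfrac{12}{11}u(2-w),\\
g_5=\tfrac{12}5u(1-w),\qquad g_6=\tfrac{60}{137}u(6-9w+2w^2).
\end{gather*}
Also $\int_0^1u^2w^j\,du=\frac13,\frac1{20},\frac1{105},\frac1{504}$ for $j=0,1,2,3$. Part (a) and~\eqref{dv} now give the following values, which settle (c) for $k\leq5$.
\begin{equation}\label{values}
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|c|}
\hline
k&2&3&4&5&6\\
\hline
G_{3k}&4/3&4/3&74/55&34/25&1318/959\\
G_{4k}&74/55&74/55&1152/847&2652/1925&14716/10549\\
b_k&2/3&1/3&20/77&211/875&\\
\hline
\end{array}
\end{equation}

For general $k$, write $d_kg_k=U-(1-u)^{k-1}$, where $U=1+u+\dots+u^{k-1}\geq1$. Then
\[ d_k^2G_{kk}\leq\int_0^1U^2\,du-\frac2k+\frac1{2k-1}, \]
and
\[ \int_0^1U^2\,du=2k\sum_{j=k+1}^{2k}\frac1j
=2k\Big(\log2-\int_0^1\frac{t^{2k}\,dt}{1+t}\Big)\leq2k\log2-\frac12+\frac1{4k+2}. \]
Since $\sum_{j\geq k}j^{-2}\leq1/(k-\frac12)$, we also have $kv_k\geq k\pi^2/6-1-1/(2k-1)$. Therefore
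\[ d_k^2b_k\geq k\Big(\frac{\pi^2}6-2\log2\Big)-\frac12
+\Big(\frac2k-\frac2{2k-1}-\frac1{4k+2}\Big)>\frac{k-2}4. \]
For $k\geq5$ we have $d_k>2$, so
\[ \Big(\frac{d_{k+1}}{d_k}\Big)^2<\Big(1+\frac1{2k}\Big)^2<\frac{k-1}{k-2}. \]
Thus $(k-2)/(4d_k^2)$ increases for $k\geq5$. Its value at $k=5$ is $108/625>1/6$.
\end{proof}

\subsection{Solving (QP) by completing squares}

Fix a trial size $m$, and put
\[ t=V(m,\dots,m)=G_{mm}+\frac{b_m}r,\qquad
\Delta_k=\frac{\max(t-G_{mk},0)^2}{b_k}. \]
Note that $\Delta_m=b_m/r^2$. For feasible $\xi$, expanding $\|\sum_i\xi_i\psi_{k_i}-\psi_m\|^2\geq0$ gives
\[ Q_\kappa(\xi)\geq2t-G_{mm}+\sum_{i=1}^r\Big(b_{k_i}\xi_i^2-2(t-G_{mk_i})\xi_i\Big). \]
Since $\xi_i\geq0$, the $i$th summand is at least $-\Delta_{k_i}$. Also $2t-G_{mm}=t+r\Delta_m$. Hence
\begin{equation}\label{cert}
V(\kappa)\geq t+\sum_{i=1}^r(\Delta_m-\Delta_{k_i}).
\end{equation}
We evaluate this bound using~\eqref{values} for small sizes and Lemma~\ref{key}(b),(c) for all others.

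\medskip\noindent\emph{The case $r=1$.} Here $V(k)=kv_k/d_k^2$. \citet[Lemma 3.1 and its proof]{SC} show that this has the unique minimum $196/121$, at $k=4$.

\medskip\noindent\emph{The case $r=2$.} Take $m=4$, so that $t=1262/847$ and $\Delta_4=5/77>0.064$. The difference $t-G_{4k}$ is less than $0.1446$ for $k=2,3$, less than $0.1124$ for $k=5$, and less than $0.0950$ for $k\geq6$. Consequently
\[ \Delta_2<\Delta_3<0.063,\qquad\Delta_5<0.053,\qquad\Delta_k<0.055\quad(k\geq6). \]
By~\eqref{cert}, $(4,4)$ is the only optimal list.

\medskip\noindent\emph{The case $r\geq4$.} Take $m=3$, so that $t=(4r+1)/(3r)$ and
\[ \frac{\Delta_k}{\Delta_3}=\frac{\max\big(1-3r(G_{3k}-\frac43),0\big)^2}{3b_k}. \]
This ratio equals $1/2$ for $k=2$. It is at most $\frac{77}{60}(\frac{47}{55})^2<0.94$ for $k=4$, and at most $2(\frac{17}{25})^2<0.93$ for $k\geq5$. So $(3,\dots,3)$ is the only optimal list.

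\medskip\noindent\emph{The case $r=3$.} Take $m=3$, so that $t=13/9$ and $\Delta_3=1/27$. The difference $t-G_{3k}$ is less than $0.0990$ for $k=4$, less than $0.0845$ for $k=5$, and less than $0.0701$ for $k\geq6$. Together with $\Delta_2=1/54$, this gives $\Delta_4<0.038$, and $\Delta_k<0.030$ for $k\notin\{3,4\}$. If $\kappa$ contains a size other than $3$ or $4$, then $\sum_i\Delta_{k_i}<0.106<3\Delta_3$, and so $V(\kappa)>13/9$.

Four lists remain, up to order. Two of them have
\[ V(3,3,3)=\frac{13}9=1.4444\ldots,\qquad V(4,4,4)=\frac{3676}{2541}=1.4466\ldots. \]
In the other two, strict convexity forces equal sizes to receive equal weights. If $\lambda$ is the total weight on the fours, the objective becomes
\[ \frac32-\frac{17}{55}\lambda+\frac{519}{1210}\lambda^2\ \text{ for }(3,3,4),\qquad
\frac53-\frac{106}{165}\lambda+\frac{5917}{12705}\lambda^2\ \text{ for }(3,4,4). \]
The second has minimum $1.4451\ldots$. The first has minimum $3748/2595=1.4443\ldots$, at $\lambda=187/519$. Thus the solution is $\kappa=(3,3,4)$ with $\xi=(166,166,187)/519$.

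\medskip
For $r\neq3$ the minimizer is $\xi_i=1/r$. Proposition~\ref{local} now gives the values of $e_r$ and the conditions for equality, with weights $a_B=k_i\xi_i/(nd_{k_i})$. \qed

\section{Proof of Theorem~\ref{unlimited}}

Let $\bar R_k$ be the average of $R_B$ over all sets of size $k$, so that $\bar R_2$ is Gini's mean difference. The spacings of the ordered sample are $Z_i/(n-i)$ for $1\leq i<n$, where the $Z_i$ are independent standard exponential variables \citep{Ren}. Counting the sets whose range covers each spacing, we find
\[ \bar R_k=\sum_{i=1}^{n-1}c_{k,i}\frac{Z_i}{n-i},\qquad
c_{k,i}=1-\frac{\binom ik+\binom{n-i}k}{\binom nk}. \]
Here $\sum_ic_{k,i}/(n-i)=d_k$ and $\sum_ic_{k,i}=(n+1)(k-1)/(k+1)$. In particular $\bar R_2=\sum_i2iZ_i/(n(n-1))$. Lemma~\ref{key}(a) gives $G_{3k}=2-2(k-1)/((k+1)d_k)$. Hence, for $|B|=k$,
\[ \frac{\Cov(R_B,\bar R_2)}{d_k}
=\frac2{n(n-1)d_k}\sum_{i=1}^{n-1}\frac{i\,c_{k,i}}{n-i}
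=\frac{(n+1)G_{3k}-2}{n(n-1)}. \]
By Lemma~\ref{key}(b) this is least at $k=2$. So every positive $T$ satisfies
\[ \Cov(T,\bar R_2)\geq\Var\bar R_2=\frac{4n-2}{3n(n-1)}, \]
and the Cauchy--Schwarz inequality gives $\Var T\geq\Var\bar R_2$.

Now allow arbitrary signs. Averaging $T$ over all permutations of the sample does not increase its variance, so we may take $T$ in the span of the $\bar R_k$. This span consists of all sums $\sum_ic_iZ_i/(n-i)$ with $c_i=c_{n-i}$. Indeed, for $0\leq j<\lfloor n/2\rfloor$ and $1\leq i\leq n/2$, the number $1-c_{n-j,i}$ is nonzero exactly when $i\leq j$. We thus obtain the constant vector and a triangular system. These sums are the linear combinations of quasi-ranges; compare \citet{Sil} and \citet{Har}.

By the symmetry of $c$,
\[ \E T=\frac12\sum_ic_i\Big(\frac1i+\frac1{n-i}\Big),\qquad
\Var T=\frac12\sum_ic_i^2\Big(\frac1{i^2}+\frac1{(n-i)^2}\Big). \]
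The Cauchy--Schwarz inequality gives the stated maximum, attained when $c_i$ is proportional to $i(n-i)/(i^2+(n-i)^2)$. The maximum is a Riemann sum for $\int_0^1du/(2p_2)=\pi/4$. \qed

\section{Proofs of Theorems~\ref{signed} and~\ref{normal}}

\subsection{From infinite series to bounded depth}

Both proofs use the following lemma, which holds for any population. The argument is Maurey's random sampling method \citep{Pis}.

\begin{lemma}\label{sample}
Suppose that $\sum_{k\geq2}|\lambda_k|<\infty$ and $S=\sum_{k\geq2}|\lambda_k|\sqrt{kv_k}/d_k<\infty$. Then
\[ e_r^\pm\geq2\sum_k\lambda_k-\Big\|\sum_k\lambda_k\psi_k\Big\|^2-\frac{S^2}r. \]
If all $\lambda_k\geq0$, the same bound holds for $e_r$.
\end{lemma}

\begin{proof}
We may assume $S>0$. The series $\sum_k\lambda_k\psi_k$ converges absolutely in $L^2(F)$, because $G_{kk}+b_k=kv_k/d_k^2$. Choose $k_1,\dots,k_r$ independently, taking the value $k$ with probability $\pi_k=|\lambda_k|\sqrt{kv_k}/(Sd_k)$. Put $\xi_i=\lambda_{k_i}/(r\pi_{k_i})$. Then
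\[ \E\sum_i\xi_i=\sum_k\lambda_k,\qquad
\E Q_\kappa(\xi)=\Big(1-\frac1r\Big)\Big\|\sum_k\lambda_k\psi_k\Big\|^2+\frac{S^2}r. \]
Now apply~\eqref{dual}.
\end{proof}

\subsection{Signed weights and harmonic measure}

Let the population be exponential, and write $p=p_2$. For $\lambda$ as in Lemma~\ref{sample}, put $P=\sum_k\lambda_kw_k/d_k$. Lemma~\ref{key}(a) and the symmetry of $P$ about $1/2$ give
\begin{equation}\label{loss}
2\sum_k\lambda_k-\Big\|\sum_k\lambda_k\psi_k\Big\|^2
=\int_0^1\Big(\frac Pw-\frac{pP^2}{2w^2}\Big)du
=\frac\pi4-\int_0^1\frac{(w-pP)^2}{2pw^2}\,du.
\end{equation}
The ideal choice $P=w/p$ has poles at $z_0=(1+\mathrm i)/2$ and $\bar z_0$. These lie in a region where the polynomials $w_k$ are uniformly bounded, so a good approximation to $w/p$ needs large coefficients. We now make this quantitative.

For $\rho\geq1$, consider the lens $\Omega_\rho=\{z:|z|<\rho,\ |1-z|<\rho\}$. Its vertices are $\frac12\pm\mathrm iy$, where $y=\sqrt{\rho^2-1/4}$. Put
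\[ \zeta(z)=\frac{y-\mathrm i(z-\frac12)}{y+\mathrm i(z-\frac12)},\qquad
\theta=2\arctan\frac{\rho-\frac12}y. \]
Then $\zeta$ maps $\Omega_\rho$ onto the sector $|\arg\zeta|<\theta$, and sends real points to the unit circle. Hence
\[ \varphi_\rho(z)=\mathrm i\Big(\frac4\pi\arctan\big(\zeta(z)^{\pi/(2\theta)}\big)-1\Big) \]
maps $\Omega_\rho$ conformally onto the strip $|\operatorname{Im}\varphi|<1$. It is real on the real axis and satisfies $\varphi_\rho(1-z)=-\varphi_\rho(z)$.

We have $\varphi_\rho(z_0)=\mathrm i\alpha_\rho$, where $\alpha_\rho\in(0,1)$ is continuous in $\rho$. For $\rho=1$ we get $\theta=\pi/3$ and $\zeta(z_0)=2+\sqrt3$, so $\alpha_1=\alpha$.

\medskip\noindent\emph{The loss is at least $cr^{-\alpha}$.} Take any $\kappa$ and $\xi\in\mathbb R^r$, and put
\[ L=\frac\pi4-2\sum_i\xi_i+Q_\kappa(\xi),\qquad M=\sum_i|\xi_i|,\qquad
N=w-p\sum_i\frac{\xi_iw_{k_i}}{d_{k_i}}. \]
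By~\eqref{loss}, Lemma~\ref{key}(c) and the inequality $2pw^2\leq1$ on $[0,1]$,
\[ \int_0^1N^2\,du\leq L,\qquad M^2\leq6rL. \]
We may assume $L\leq1/4$. Then $2M\geq\pi/4-L>1/2$. On the closure of $\Omega_1$ we have $|w|\leq1$, $|p|\leq2$ and $|w_k|\leq3$, so $|N|\leq1+6M\leq10M$. On the other hand, $N(z_0)=w(z_0)=1/2$.

Let $\omega$ be harmonic measure at $z_0$ for the upper half of $\Omega_1$. The function $\operatorname{Im}\varphi_1$ is harmonic there, with boundary values $0$ on $(0,1)$ and $1$ on the two arcs. So the arcs have total mass $\alpha$. On $[0,1]$, $\omega$ is dominated by harmonic measure for the upper half-plane, whose density is at most $2/\pi<1$.

As in the two-constants theorem \citep[\S4.3]{Ran}, we use the subharmonicity of $\log|N|^2$. Together with Jensen's inequality, it gives
\begin{align*}
\log\frac14&\leq\int_{[0,1]}\log|N|^2\,d\omega+\alpha\log(100M^2)\\
&\leq(1-\alpha)\log\frac L{1-\alpha}+\alpha\log(600rL).
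\end{align*}
Thus $L\geq cr^{-\alpha}$ for an absolute constant $c>0$. By~\eqref{dual}, $e_r^\pm\leq\pi/4-cr^{-\alpha}$.

\medskip\noindent\emph{The loss is at most $r^{-\alpha+o(1)}$.} Fix $1<\rho'<\rho$. The constants $C$ below depend only on $\rho$ and $\rho'$. Put $\tau=\frac12\log r$ and
\[ J(z)=\frac{\cos(\tau\varphi_\rho(z))}{\cosh(\tau\alpha_\rho)},\qquad P=\frac{w(1-J)}p. \]
Then $|J|\leq2r^{-\alpha_\rho/2}$ on $[0,1]$, and $|J|\leq2r^{(1-\alpha_\rho)/2}$ on $\Omega_\rho$. Since $J(z_0)=J(\bar z_0)=1$, the function $P$ is analytic on $\Omega_\rho$. It is real on the real axis, and $P(1-z)=P(z)$.

The boundary of $\Omega_{\rho'}$ consists of an arc $\Gamma$ of the circle $|z|=\rho'$ and its image under $z\mapsto1-z$. For $0\leq u\leq1$, Cauchy's formula therefore gives $P(u)=A(u)+A(1-u)$, where
\[ A(u)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{P(z)}{z-u}\,dz=\sum_{k\geq0}A_ku^k,\qquad
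|A_k|\leq Cr^{(1-\alpha_\rho)/2}(\rho')^{-k}. \]
The $A_k$ are real, by symmetry under conjugation. As $P(0)=0$ and $w_1=0$,
\[ P(u)=P(u)-P(0)=-\sum_{k\geq2}A_kw_k(u). \]
Apply Lemma~\ref{sample} with $\lambda_k=-A_kd_k$. Since $v_k<\pi^2/6$, we have $S^2\leq Cr^{1-\alpha_\rho}$. By~\eqref{loss},
\[ \frac\pi4-e_r^\pm\leq\int_0^1\frac{J^2}{2p}\,du+\frac{S^2}r\leq Cr^{-\alpha_\rho}. \]
This holds for every $\rho>1$, and $\alpha_\rho\to\alpha$ as $\rho\downarrow1$. Theorem~\ref{signed} follows. \qed

\subsection{The normal population}

Let $F=\Phi$. By~\eqref{deriv}, writing the efficient influence function $(x^2-1)/2$ as a positive mixture of the $\psi_k$ comes down to the following expansion.

\begin{lemma}\label{pick}
There are $\beta_k\geq0$ with $\sum_k\beta_kk^{-1/2}<\infty$ such that
\begin{equation}\label{expansion}
\Phi^{-1}(u)=\sum_{k\geq2}\beta_k\left(u^{k-1}-(1-u)^{k-1}\right),\qquad0<u<1.
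\end{equation}
\end{lemma}

\begin{proof}
Let $D=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. We use the Nevanlinna--Loewner representation \citep[\S V.4]{Bha}. If $f$ is analytic on $D$, is real on $(-1,1)$, maps the upper half-plane into itself, and has $f(0)=0$, then
\begin{equation}\label{loewner}
f(t)=\int_{[-1,1]}\frac t{1-st}\,d\mu(s),\qquad -1<t<1,
\end{equation}
for a positive measure $\mu$ of mass $f'(0)$.

Inverse branches of real polynomials with real critical points are a standard source of such functions. Take
\[ \Pi_m(z)=c_m\int_0^z\Big(1-\frac{x^2}{2m}\Big)^mdx, \]
with $c_m$ chosen so that $\Pi_m(\sqrt{2m})=1$. The only critical values are $\pm1$, so $\Pi_m$ is a covering map over the simply connected set $D$. The increasing inverse $f_m:(-1,1)\to(-\sqrt{2m},\sqrt{2m})$ therefore extends analytically to $D$. It is nonreal at nonreal points, because $\Pi_m$ has real coefficients. As $f_m'(0)=1/c_m>0$, it maps the upper half-plane into itself. So $f_m$ has the form~\eqref{loewner}.

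By dominated convergence, $c_m\to\sqrt{2/\pi}$ and $\Pi_m\to2\Phi-1$ pointwise on $\mathbb R$. Hence $f_m(t)\to f(t)=\Phi^{-1}((1+t)/2)$. The representing measures have bounded mass, and a weak limit point gives~\eqref{loewner} for $f$. Since $f$ is odd, there is a positive measure $\nu$ with
\[ f(t)=\int_{[0,1]}\Big(\frac t{1-st}+\frac t{1+st}\Big)d\nu(s). \]
For $t=2u-1$, the geometric series gives
\[ \frac t{1-st}+\frac t{1+st}=\sum_{j\geq1}\frac{2^js^{j-1}}{(1+s)^{j+1}}\left(u^j-(1-u)^j\right). \]
All terms have the same sign, so we may integrate termwise. This proves~\eqref{expansion} with $\beta_k\geq0$.

Finally, $u^j-(1-u)^j\geq1/2$ for $u\geq1-1/(4j)$. Integrating~\eqref{expansion} against $(1-u)^{-1/2}$ therefore gives
\[ \frac12\sum_{k\geq2}\frac{\beta_k}{\sqrt{k-1}}\leq\int_{1/2}^1\frac{\Phi^{-1}(u)}{\sqrt{1-u}}\,du<\infty. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
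Put $\lambda_k=\beta_kd_k/k$. By~\eqref{deriv} and~\eqref{expansion}, $\sum_k\lambda_k\psi_k'(x)=x$, and every nonzero term has the sign of $x$. The densities of the sample maximum and minimum show that $\E X_1\psi_k'(X_1)=1$. Hence $\sum_k\lambda_k=\E X_1^2=1$.

The gradient of the range has length $\sqrt2$ almost everywhere, so the Gaussian Poincar\'e inequality gives $v_k\leq2$. Thus $S=\sum_k\beta_k\sqrt{v_k/k}$ is finite. The series $\psi=\sum_k\lambda_k\psi_k$ converges in $L^2$ and almost everywhere, and has mean zero. Integrating the series of derivatives shows that $\psi(x)=(x^2-1)/2$, so $\|\psi\|^2=1/2$. Lemma~\ref{sample}, applied to $2\lambda$, gives
\[ e_r\geq2-\frac{4S^2}r. \]

For the other direction, Gaussian integration by parts gives $\E\psi_k(X_1)\psi(X_1)=\frac12\E X_1\psi_k'(X_1)=\frac12$. For $\sum_i\xi_i=1$, it follows that
\begin{equation}\label{pyth}
Q_\kappa(\xi)=\frac12+\Big\|\sum_i\xi_i\psi_{k_i}-\psi\Big\|^2+\sum_ib_{k_i}\xi_i^2.
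\end{equation}
Each $\psi_k$ is Lipschitz and $\psi$ is not, so $\psi$ has positive distance from the span of $\psi_2,\dots,\psi_K$. Applying~\eqref{chain} with sizes restricted to at most $K$ proves the last assertion of the theorem.

Equation~\eqref{pyth} also gives $V_r\geq\frac12+\frac1r\inf_kb_k$, so it remains to show that $\inf_kb_k>0$. We have
\[ \frac{d_k^2b_k}k=\gamma_{kk}(k)-k\gamma_{kk}(1)+(k-1)\gamma_{kk}(0). \]
By convexity, each term of~\eqref{four} contributes a nonnegative amount to this expression. Keeping only the first term, with $s=\Phi(x)$ and $t=\Phi(y)$, gives
\[ \frac{d_k^2b_k}k\geq\iint_{x<y}s^k\left(1-kt^{k-1}+(k-1)t^k\right)dx\,dy. \]
The factor in parentheses is the probability that at least two of $k$ observations exceed $y$. For large $k$, the integrand is therefore bounded below by a positive constant when $1-2/k\leq s\leq t\leq1-1/k$. By Mills' ratio, the interval between these two quantiles has length of order $(\log k)^{-1/2}$. Since $d_k\leq2\sqrt{2\log k}$, we obtain $b_k\geq ck/(\log k)^2$ for large $k$. Every $b_k$ is positive, so $\inf_kb_k>0$.
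\end{proof}

\section{Conclusion}

For an exponential population and positive weights, the rule of fours survives when each observation is used twice. It gives way to a rule of threes when each is used at least four times, with a mixed design in between. However much the groups overlap, the asymptotic efficiency cannot exceed $3/4$ with positive weights, or $\pi/4$ with arbitrary weights. For a normal population, overlap with positive weights recovers in the limit all the efficiency that disjoint groups lose.

Three questions are left open. We have not found the exact optimum for those $n$ at which the designs of Theorem~\ref{main} do not exist. Theorem~\ref{signed} concerns simple designs, and we do not know whether larger intersections combined with negative weights can improve its exponent. Finally, Proposition~\ref{local} reduces the normal problem to (QP), but we have not determined the lists of sizes that replace the eights for $r\geq2$.

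\end{document}
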